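# Minimal Unsatisfiable Linear CNF Formulas Have Large Deficiency or Tower Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *linear* CNF formula, no two clauses share more than one variable. The *deficiency* of a formula is its number of clauses minus its number of variables. Scheder showed that some minimal unsatisfiable linear $k$-CNF formulas have at most $4k^24^k$ clauses, while those of deficiency one have tower size. We ask how the minimum size falls as the deficiency grows, and find that it falls abruptly. Every minimal unsatisfiable linear $k$-CNF formula of deficiency at most $4^{k-8}/k^2$ has size at least a tower of twos of height $k-O(1)$. This height is optimal up to an additive constant, and the bound on the deficiency is optimal up to a factor $O(k^4)$. If clauses may share $b$ variables, for a fixed $b$, the tower has height $k/b\pm O(1)$, and it collapses at deficiency $2^{k(1+1/b)}$, up to a factor polynomial in $k$.

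## 1. Introduction

By how much must the clauses of an unsatisfiable formula outnumber its variables? The question makes sense for *minimal unsatisfiable* formulas, which are unsatisfiable but become satisfiable when any clause is deleted. By Tarsi's Lemma [1], such a formula has more clauses than variables. One spare clause is enough, however long the clauses are. Take a complete binary tree of depth $k$, put a different variable $x$ on each inner node, and label the two edges below it with $x$ and $\bar x$. Every path from the root to a leaf spells a clause. The resulting formula $\mathcal T_k$ is minimal unsatisfiable, with $2^k$ clauses and $2^k-1$ variables. We show that if the clauses may hardly overlap, then either roughly $4^k$ spare clauses are needed, or the formula is enormous.

A *clause* is a set of literals without a complementary pair. A *$k$-CNF formula* is a set of clauses with exactly $k$ literals each. We write $\operatorname{vbl}(\cdot)$ for the set of variables of a clause or formula, and
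$$\delta(F):=|F|-|\operatorname{vbl}(F)|$$
for the *deficiency* of $F$. A formula is *linear* if distinct clauses share at most one variable, and *weakly linear* if they share at most one literal. Logarithms are binary. We set $\operatorname{tower}(i)=1$ for $i\le 0$ and $\operatorname{tower}(i+1)=2^{\operatorname{tower}(i)}$ for $i\ge0$, and let $\log^* x$ be the least $i\ge 0$ with $\operatorname{tower}(i)\ge x$.

*Example.* The formula $\mathcal T_2=(x\vee y)(x\vee\bar y)(\bar x\vee z)(\bar x\vee\bar z)$ is not linear. Cutting each clause in two with a new variable gives
$$(x\vee a)(y\vee\bar a)\,(x\vee b)(\bar y\vee\bar b)\,(\bar x\vee c)(z\vee\bar c)\,(\bar x\vee d)(\bar z\vee\bar d),$$
which is linear, minimal unsatisfiable and of deficiency one.

Our starting point is the following result.

**Theorem 1.1** (Scheder [15]). *Let $k\ge2$.*

1. *Some unsatisfiable linear $k$-CNF formula has at most $4k^24^k$ clauses.*
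2. *Every unsatisfiable weakly linear $k$-CNF formula has more than $\frac{4^k}{8e^2(k-1)^2}$ clauses.*
3. *Every minimal unsatisfiable weakly linear $k$-CNF formula of deficiency one has at least $\operatorname{tower}(k-O(1))$ clauses.*

Let $m(k,d)$ be the least number of clauses in a minimal unsatisfiable linear $k$-CNF formula of deficiency at most $d$. As $d$ grows, $m(k,d)$ descends from a tower to a single exponential. One might expect the tower to lose its levels one by one, say whenever $d$ is multiplied by a constant. In fact it keeps its height almost to the end.

**Theorem 1.2.** *There is a constant $c$ such that for all $k\ge1$, every minimal unsatisfiable weakly linear $k$-CNF formula of deficiency at most $4^{k-8}/k^2$ has at least $\operatorname{tower}(k-c)$ clauses. Moreover, $m(k,1)\le\operatorname{tower}(k+c)$.*

Together with Theorem 1.1(1), this gives
$$
\begin{aligned}
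\operatorname{tower}(k-c)\le m(k,d)&\le\operatorname{tower}(k+c) &&\text{for } 1\le d\le 4^{k-8}/k^2,\\
m(k,d)&\le 4k^24^k &&\text{for } d\ge 4k^24^k .
\end{aligned}
$$

Theorem 1.2 also joins the two lower bounds of Theorem 1.1, which had unrelated proofs. Below tower size, the bound $\Omega(4^k/k^2)$ on the number of clauses remains true after the number of variables is subtracted. We obtain a criterion for satisfiability in which clauses that can be matched to variables are not counted.

**Corollary 1.3.** *Let $F$ be a weakly linear $k$-CNF formula with fewer than $\operatorname{tower}(k-c)$ clauses. Suppose that all but at most $4^{k-8}/k^2$ of its clauses can be matched to distinct variables occurring in them. Then $F$ is satisfiable.*

Indeed, every subformula of $F$ has deficiency at most $4^{k-8}/k^2$, so none is minimal unsatisfiable.

### 1.1. Larger Overlaps and Resolution Trees

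Following [15], we call a formula *$b$-linear* if distinct clauses share at most $b$ variables, and *weakly $b$-linear* if they share at most $b$ literals. Define
$$
d_1(k):=\frac{4^{k-8}}{k^2},\qquad d_b(k):=\frac1{2k}\left(\frac{2^{k-b-6}}{k}\right)^{1+1/b}\quad (b\ge2).
$$
Theorem 1.2 is the case $b=1$ of the next statement.

**Theorem 1.4.** *For every $b\ge1$ there is a constant $c_b$ such that for all $k\ge 1$:*

1. *Every minimal unsatisfiable weakly $b$-linear $k$-CNF formula of deficiency at most $d_b(k)$ has at least $\operatorname{tower}(\lfloor k/b\rfloor-c_b)$ clauses.*
2. *Some minimal unsatisfiable $b$-linear $k$-CNF formula of deficiency one has at most $\operatorname{tower}(\lfloor k/b\rfloor+c_b)$ clauses.*

For fixed $b$ and large $k$, there are unsatisfiable $b$-linear $k$-CNF formulas with at most $2^{b+1}(k2^k)^{1+1/b}$ clauses [15]. Hence $d_b(k)$ is optimal up to a factor $O(k^{3+2/b})$.

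If $u$ is the only literal of $C$ with $\bar u\in D$, the *resolvent* of $C$ and $D$ is $(C\cup D)\setminus\{u,\bar u\}$. A formula is *strictly treelike* if the empty clause can be derived by a binary tree of resolution steps whose leaves are distinct clauses of the formula. Scheder proves Theorem 1.1(3) for this class, which includes the minimal unsatisfiable formulas of deficiency one. We need a more robust form of his bound. Its proof is short and also covers larger overlaps.

**Theorem 1.5.** *For every $b\ge1$ there is a constant $c'_b$ such that every strictly treelike weakly $b$-linear $k$-CNF formula has at least $\operatorname{tower}(\lfloor k/b\rfloor-c'_b)$ clauses.*

### 1.2. Related Work

The first unsatisfiable linear $k$-CNF formulas for all $k$ are due to Porschen, Speckenmeyer and Zhao [13] and to Scheder [14]. They have tower size, and our upper bound is a variant of their construction. Theorem 1.1(2) adapts an argument of Erdős and Lovász [6] for linear hypergraphs: delete a vertex of largest degree from each edge, then apply the Local Lemma. We use this argument at the end of our proof. For hypergraph coloring, recoloring methods give better polynomial factors; see Kozik and Shabanov [11]. Those bounds concern degrees and numbers of edges, and do not involve the deficiency.

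Minimal unsatisfiable formulas of deficiency one were analyzed by Aharoni and Linial [1] and by Davydov, Davydova and Kleine Büning [5], and those of deficiency two by Kleine Büning [10]. For every fixed deficiency they can be recognized in polynomial time [8], and Szeider [17] showed that the problem is fixed-parameter tractable. Kullmann and Zhao [12] give an extensive account of the area. Without linearity, deficiency one is often no handicap. Gebauer, Szabó and Tardos [9] show that it suffices for the asymptotically smallest maximum degree of an unsatisfiable $k$-CNF formula.

From this literature we borrow the two standard operations, eliminating a variable by resolution and lowering the deficiency by assigning a variable. In a direct reduction to Theorem 1.1(3), each unit of deficiency may cost each clause a literal, which leaves nothing once the deficiency exceeds $k$. Our task is to make exponentially many assignments while losing only a constant number of levels of the tower.

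Trees whose leaves are joined to some of their ancestors, as in a resolution tree, were used by Alon, Kostochka, Reiniger, West and Zhu [3] to construct sparse graphs and hypergraphs of large girth and chromatic number. Alon [2] proved Ackermann-type lower bounds for such trees in terms of the girth. Our argument for trees is a weight function argument in the tradition of Erdős and Selfridge [7]. Scheder [15] also analyzes a weighted walk down a resolution tree, to prove a doubly exponential bound for arbitrary resolution trees.

## 2. Existence and Upper Bounds

*Proof of Theorem 1.4(2).* Let $G$ be a minimal unsatisfiable $b$-linear $j$-CNF formula with $m$ clauses and $m-1$ variables, and let $1\le a\le b$. For each clause $D$ of $\mathcal T_{am}$, take a copy of $G$ on new variables. Cut $D$ into $m$ blocks of $a$ literals, and add the $i$th block to the $i$th clause of the copy. The union $G'$ of these extended copies is a $(j+a)$-CNF formula with $m2^{am}$ clauses and
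$$(m-1)2^{am}+2^{am}-1=m2^{am}-1$$
variables.

Two clauses from the same copy share only variables of that copy of $G$. Two clauses from different copies share at most $a$ variables. So $G'$ is $b$-linear.

Every assignment falsifies some clause $D$ of $\mathcal T_{am}$, and therefore a clause in the copy belonging to $D$. So $G'$ is unsatisfiable. Now delete a clause from the copy belonging to $D$, and assign the variables of $\mathcal T_{am}$ so that only $D$ is falsified. What remains of each copy is a proper subformula of $G$, which can be satisfied. So $G'$ is minimal unsatisfiable.

Starting with the empty clause, we reach a $k$-CNF formula in $\lceil k/b\rceil$ steps. The sizes satisfy $m_0=1$ and $m_{i+1}\le2^{(b+1)m_i}$. For $y_i:=2(b+1)m_i$ we get $y_{i+1}\le 2(b+1)2^{y_i/2}\le 2^{y_i}$. Hence the last formula has at most $\operatorname{tower}(\lceil k/b\rceil+\log^*(2b+2))$ clauses. ∎

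## 3. Proof of Theorem 1.5

Let $T$ be a finite rooted tree in which every inner node has two children. Suppose its edges are labeled with literals, and its leaves are distinct clauses of a weakly $b$-linear formula. For a leaf $C$, let $p(C)$ be the number of literals of $C$ that appear on the path from the root to $C$.

**Lemma 3.1.** *There is an integer $\gamma$, depending only on $b$, with the following property. Suppose $T$ has at most $m$ leaves, and let $E$ be a set of at most $\mu$ leaves, where $\mu\ge1$. Then some leaf $C$ satisfies*
$$p(C)\le b(\log^*m+\gamma),$$
*and also $p(C)\le b(\log^*\mu+\gamma)$ if $C\in E$.*

The idea is easiest to see for $b=1$. We walk down the tree, and in each step we can leave behind half of any weighted set of leaves. Two literals on our path determine a clause. If they are $g$ steps apart, we give this clause weight $g^{-2}$, and we get rid of it within $O(1+\log g)$ further steps. So for the leaf where we end, the gaps between consecutive literals shrink logarithmically.

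*Proof.* We construct a walk from the root, and write $u_t$ for the label of its $t$th edge. A leaf is *alive* if it lies in the subtree of the current node. A leaf $C$ is *hit* at time $t$ if it is alive after step $t$, $u_t\in C$, and $u_t\notin\{u_1,\dots,u_{t-1}\}$.

Initially, the leaves in $E$ have weight $1/\mu$ and all others have weight $0$. Step $t$ has three parts.

1. Move to a child whose subtree carries at most half of the weight of the living leaves.
2. Multiply the weight of every living leaf by $3/2$.
3. If a leaf is hit at time $t$, and its hit times so far are $t_1<\dots<t_j=t$ with $j\ge b+1$, add $g^{-(b+1)}$ to its weight, where $g=t_j-t_{j-b}$.

Given $t$ and $g$, there are at most $g^{b-1}$ possibilities for $t_{j-b},\dots,t_j$. These times specify $b+1$ distinct literals, and hence at most one leaf. So part 3 adds weight at most $\sum_{g\ge1}g^{-2}<2$. The total weight $W_t$ of the living leaves after step $t$ satisfies $W_0\le1$ and $W_t\le\frac34W_{t-1}+2$. Therefore $W_t\le8$ for all $t$.

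The walk ends in a leaf $C$ at some time $\tau\le m$. Let $t_1<\dots<t_p$ be the hit times of $C$, so that $p=p(C)$. We may assume $p\ge1$. Put $q:=\lfloor(p-1)/b\rfloor$ and $r_i:=\tau-t_{ib+1}$ for $0\le i\le q$. Then
$$\tau>r_0>\dots>r_q\ge0.$$
For $i\ge1$, the leaf $C$ received weight at least $r_{i-1}^{-(b+1)}$ at time $t_{ib+1}$. This weight was then multiplied by $3/2$ exactly $r_i$ times. Thus $(3/2)^{r_i}\le8r_{i-1}^{b+1}$, and since $\log(3/2)>1/2$,
$$r_i\le6+2(b+1)\log r_{i-1}.$$

Let $a:=2b+8$ and $s_i:=r_i/(2a)$. If $s_{i-1}\ge2a$, then $r_i\le a\log r_{i-1}$, and so
$$s_i\le\tfrac12\log(2as_{i-1})\le\log s_{i-1}.$$
Consequently, at most $\log^*\tau$ indices $i$ have $s_i\ge2a$. For the other indices, the $r_i$ are distinct nonnegative integers below $4a^2$. We conclude that
$$p\le b(q+1)\le b(\log^*\tau+4a^2).$$
If $C\in E$, its initial weight gives $(3/2)^\tau\le8\mu$. Then $\tau\le6+2\log\mu$, and $\log^*\tau\le\log^*\mu+3$. The lemma follows with $\gamma:=4a^2+3$. ∎

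*Proof of Theorem 1.5.* Take a tree that derives the empty clause from distinct clauses of $F$. Label each edge with the literal that the resolution step removes from the child. Every literal of a leaf is removed on the way to the root, so $p(C)=k$ for all leaves $C$. Lemma 3.1 with $E=\emptyset$ gives $\log^*|F|\ge k/b-\gamma$, and we can take $c'_b=\gamma+1$. ∎

## 4. Proof of the Lower Bound in Theorem 1.4

We first outline the argument. By resolving and assigning variables, we turn a formula of deficiency at most $d$ into a minimal unsatisfiable formula $R$ with at most $2^{k/20}d$ variables. Unless the original formula has tower size, Lemma 3.1 shows that every clause of $R$ produced by resolution has almost $2k$ literals. Such clauses are easy to satisfy, and so are clauses that contain a rarely occurring variable. The deficiency bounds the number of remaining clauses by $2d$. The Local Lemma then satisfies $R$, which is a contradiction.

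When deleting literals makes two clauses equal, we keep both copies. A minimal unsatisfiable subformula never contains two copies of a clause.

### 4.1. Facts on Minimal Unsatisfiability

The facts in this subsection are known; see [1, 5, 10, 12, 17]. We prove all but Lemma 4.2, in the form we need. For a formula $G$ and $Y\subseteq\operatorname{vbl}(G)$, let $\Gamma(Y)$ be the set of clauses containing a variable of $Y$. If $G'\subseteq G$ and $Y=\operatorname{vbl}(G)\setminus\operatorname{vbl}(G')$, then
$$\delta(G)-\delta(G')=|G\setminus G'|-|Y|\qquad\text{and}\qquad\Gamma(Y)\subseteq G\setminus G'.\tag{1}$$

**Lemma 4.1** (Tarsi's Lemma [1]). *Let $G$ be minimal unsatisfiable. Then $|\Gamma(Y)|>|Y|$ for every nonempty $Y\subseteq\operatorname{vbl}(G)$. Every proper subformula $G'$ has $\delta(G')<\delta(G)$. In particular, $\delta(G)\ge1$.*

*Proof.* Suppose $Y$ is a minimal nonempty set with $|\Gamma(Y)|\le|Y|$. By minimality, $Y$ satisfies Hall's condition, so there is a perfect matching between $Y$ and $\Gamma(Y)$. We can thus satisfy $\Gamma(Y)$ using only $Y$. The proper subformula $G\setminus\Gamma(Y)$ can be satisfied without $Y$, a contradiction. The second claim follows from (1), and the third is the case $G'=\emptyset$. ∎

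**Lemma 4.2** (Davydov, Davydova and Kleine Büning [5]). *A minimal unsatisfiable formula of deficiency one with at least one variable has a variable that occurs in exactly two clauses.*

We write $G^{[\alpha]}$ for the result of applying a partial assignment $\alpha$, that is, of removing the satisfied clauses and the false literals. For a clause $C$ not satisfied by $\alpha$, we define $C^{[\alpha]}$ likewise. Note that in a minimal unsatisfiable formula, every variable occurs with both signs.

**Lemma 4.3.** *Let $G$ be minimal unsatisfiable.*

1. *If $x$ occurs in exactly two clauses, then these have a resolvent on $x$. Replacing them by the resolvent gives a minimal unsatisfiable formula of deficiency $\delta(G)$.*
2. *Suppose every variable occurs in at least three clauses, and the literal $u$ occurs in at least two. Then every minimal unsatisfiable subformula of $G^{[u\mapsto1]}$ has deficiency at most $\delta(G)-1$.*

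*Proof.* For the first part, suppose the two clauses also clash in a second variable. Assign all variables except $x$ so that the rest of $G$ is satisfied. The second variable satisfies one of the two clauses, and $x$ can satisfy the other, which is impossible. So the resolvent exists.

An assignment satisfying the resolvent satisfies one of the two clauses without using $x$, and again $x$ can satisfy the other. Hence the new formula is unsatisfiable. Each of its proper subformulas is implied by a proper subformula of $G$, and is therefore satisfiable. Exactly one clause and one variable are lost.

For the second part, we claim that $|\Gamma(Y)|\ge|Y|+2$ for all nonempty $Y$. Otherwise $|\Gamma(Y)|=|Y|+1$. Let $H$ arise from $\Gamma(Y)$ by deleting all literals on variables outside $Y$. Since $G\setminus\Gamma(Y)$ is satisfiable, $H$ is not. Let $H'\subseteq H$ be minimal unsatisfiable, with variable set $Y'$. Then $|H'|\ge|Y'|+1$, so
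$$|\Gamma(Y\setminus Y')|\le|H|-|H'|\le|Y\setminus Y'|.$$
Lemma 4.1 forces $Y'=Y$, and hence $H'=H$. By Lemma 4.2, some variable of $Y$ occurs in exactly two clauses of $H$, and thus of $G$. This contradiction proves the claim.

Now let $G''$ be a minimal unsatisfiable subformula of $G^{[u\mapsto1]}$, and let $G'\subseteq G$ consist of the clauses it comes from. Since $|G\setminus G'|\ge2$, the claim and (1) give $\delta(G')\le\delta(G)-2$. Passing from $G'$ to $G''$ loses at most one variable. ∎

### 4.2. Shrinking the Formula

For the rest of Section 4, $b$ is fixed and $k$ is sufficiently large in terms of $b$. Put
$$d:=d_b(k),\qquad N:=2^{k/20}d,\qquad h:=\lceil k/40\rceil .$$
Note that $1\le d\le2^{k(1+1/b)}\le4^k$. Let $F$ be a minimal unsatisfiable weakly $b$-linear $k$-CNF formula with $\delta(F)\le d$.

For a partial assignment $\alpha$, an *$\alpha$-derivation* of a clause $D$ is a binary tree of clauses with root $D$ such that

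- each inner node is the resolvent of its two children, and
- the leaves are $C^{[\alpha]}$ for distinct clauses $C\in F$ not satisfied by $\alpha$.

We say that the derivation *uses* these clauses $C$. A clause with a given derivation is *simple* if the derivation is a single node, and *compound* otherwise.

**Lemma 4.4.** *There are a partial assignment $\alpha$, a minimal unsatisfiable formula $R$, and an $\alpha$-derivation of each clause of $R$, such that:*

1. *no clause of $F$ is used by two of the derivations;*
2. *$\delta(R)\le d$, $R$ has at most $N$ variables, and $\alpha$ assigns at most $d$ variables;*
3. *every simple clause of $R$ has at least $k-1$ literals;*
4. *$\alpha$ falsifies fewer than $h$ literals in each clause of $F$.*

*Proof.* We start with $R=F$, the empty assignment and one-node derivations. Call a variable of $R$ *eligible* if it occurs in at most $4k$ simple clauses, each of which still has $k$ literals. As long as $R$ has more than $N$ variables, we perform one of two steps.

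*Merging.* If some variable occurs in exactly two clauses, replace these by their resolvent, and join their derivations below a new root.

*Splitting.* Otherwise, choose an eligible variable $x$ uniformly at random. It occurs in at least three clauses, so one of its literals $u$ occurs in at least two. Add $u\mapsto1$ to $\alpha$, and replace $R$ by a minimal unsatisfiable subformula of $R^{[u\mapsto1]}$. Delete $\bar u$ from all nodes in the derivations of the surviving clauses.

Splitting leaves the derivations valid. Indeed, a variable that has been resolved never returns to $R$, so $x$ is not resolved in any derivation. A literal of $x$ at any node therefore also appears at the root. In particular, the derivation of a surviving clause does not contain $u$.

By Lemma 4.3, $R$ stays minimal unsatisfiable, merging preserves its deficiency, and splitting lowers it. So there are at most $d$ splitting steps.

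We check that eligible variables exist. Suppose $R$ has $n>N$ variables. Then $|R|\le n+d\le2n$, so at most $n/2$ variables occur in more than $4k$ simple clauses. Each earlier splitting step shortened at most $4k$ simple clauses, and these contain at most $4k^2d\le n/4$ variables in total. Thus at least $N/4$ variables are eligible.

Every step removes a variable, so the process ends. Properties 1–3 hold by construction.

For property 4, fix indices $i_1<\dots<i_h\le d$. Consider the event that the splitting steps with these indices take place and that the $h$ literals they falsify lie in a common clause of $F$. The first $b+1$ of these literals are distinct, so they determine at most one candidate $C\in F$. Conditioned on the past, each of the remaining $h-b-1$ steps chooses a variable of $C$ with probability at most $4k/N$. Summing over the indices, property 4 fails with probability at most
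$$d^h\left(\frac{4k}{N}\right)^{h-b-1}=d^{b+1}\left(4k2^{-k/20}\right)^{h-b-1}=2^{-\Omega(k^2)}<1 .$$
So some outcome of the process has all four properties. ∎

We fix $\alpha$, $R$ and the derivations. From now on, we assume for a contradiction that
$$|F|\le\operatorname{tower}(\lfloor k/b\rfloor-\gamma-3).\tag{2}$$
This assumption is needed only in the next lemma.

**Lemma 4.5.** *The derivation of every compound clause $D\in R$ uses two distinct clauses $C\in F$ with $|C\cap D|\ge0.95k$.*

*Proof.* Let $L$ be the set of literals that lie in $D$ or are falsified by $\alpha$. Then $|L|\le N+d\le2^{3k}$. Let $E$ be the set of clauses of $F$ with more than $b$ literals in $L$. By weak $b$-linearity,
$$|E|\le|L|^{b+1}\le\mu:=2^{3k(b+1)}.$$

Label each edge of the derivation with the literal removed from the child, and identify each leaf $C^{[\alpha]}$ with the clause $C\in F$. Every literal of $C$ lies in $L$ or appears on the path from the root to $C$.

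Apply Lemma 3.1 to one of the two subtrees below the root and to its leaves in $E$. We obtain a leaf $C$ with $|C\setminus L|\le p(C)+1$, where $p(C)$ refers to the subtree and the additional $1$ accounts for the edge to the root. If $C\notin E$, then (2) gives
$$k\le b+1+b(\log^*|F|+\gamma)\le k+1-2b,$$
which is false. So $C\in E$, and $p(C)\le b(\log^*\mu+\gamma)=O(\log^*k)$. By Lemma 4.4(4),
$$|C\cap D|\ge k-h-p(C)-1\ge0.95k.$$
The other subtree supplies the second clause. ∎

### 4.3. Satisfying What Is Left

We need two standard tools.

**Lemma 4.6.** *Let $H$ be a formula whose clauses have between $1$ and $2k$ literals. Suppose that every variable $x$ has*
$$\operatorname{load}(x):=\sum_{K\in H:\ x\in\operatorname{vbl}(K)}2^{-|K|}\le\frac1{8k}.$$
*Then $H$ is satisfiable.*

*Proof.* Put $z_K:=2\cdot2^{-|K|}$. The numbers $z_{K'}$ of the clauses $K'$ sharing a variable with $K$, including $K$ itself, sum to at most $1/2$. Hence $2^{-|K|}\le z_K\prod_{K'}(1-z_{K'})$. This is the hypothesis of the general Local Lemma [4, Lemma 5.1.1] for the events that a uniformly random assignment falsifies $K$. ∎

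The second tool is the deletion argument of [6, 15].

**Lemma 4.7.** *Consider at most $M$ clauses, each with more than $b$ and at most $k$ literals, any two of which share at most $b$ literals. One can delete $b$ literals from each clause so that every literal remains in at most $(kM)^{b/(b+1)}$ clauses. If $b=1$, it also remains in at most $\sqrt{2M}$ clauses.*

*Proof.* The degree of a literal is the number of given clauses containing it. Delete $b$ literals of largest degree from each clause, and suppose that $u$ remains in $s\ge1$ clauses. The $s$ sets deleted from these clauses are distinct, because two equal sets together with $u$ would give $b+1$ common literals. These sets consist of literals of degree at least $s$, and there are at most $kM/s$ such literals. Thus $s\le(kM/s)^b$, which is the first bound.

For $b=1$ we have found $s$ distinct literals of degree at least $s$. Any two of them lie together in at most one clause, so $M\ge s+(s-1)+\dots+1\ge s^2/2$. ∎

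We assign *pieces* to the clauses of $R$. A simple clause is its own single piece. A compound clause $D$ has as its pieces two sets $C\cap D$ given by Lemma 4.5. There are at most $2|R|\le4N$ pieces, each with between $0.95k$ and $k$ literals. They are subsets of distinct clauses of $F$, so any two share at most $b$ literals.

Put $\Delta:=2^{k/15}$. A variable of $R$ is *heavy* if it occurs in more than $\Delta$ pieces, and *light* otherwise. The number of heavy variables is at most
$$4kN/\Delta=4k2^{-k/60}d\le d.$$
We divide $R$ into four parts:

- $R_1$: the simple clauses without light variables;
- $R_2$: the simple clauses with at least one, but fewer than $k/5$, light variables;
- $R_3$: the compound clauses in which both pieces have fewer than $k/5$ light variables;
- $R_4$: the clauses in which some piece has at least $k/5$ light variables.

All variables of $R_1$ are heavy, so Lemma 4.1 gives the key estimate
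$$|R_1|=\delta(R_1)+|\operatorname{vbl}(R_1)|\le\delta(R)+d\le2d.\tag{3}$$

In each $D\in R_2$, fix a light variable $x_D$. Call two distinct clauses $D,D'\in R_2$ *close* if some piece contains both $x_D$ and $x_{D'}$. This includes the case $x_D=x_{D'}$. At most $k\Delta$ variables share a piece with $x_D$, and each light one lies in at most $\Delta$ pieces. So $D$ is close to at most $k\Delta^2$ clauses.

**Lemma 4.8.** *Some assignment to the heavy variables satisfies all of $R_1\cup R_3$ and at least one clause of every close pair.*

*Proof.* Apply Lemma 4.7 to $R_1$, with $M=2d$ by (3). The shortened clauses have at least $k-b-1$ literals. Every literal lies in at most
$$t:=\frac{2^{k-b-6}}{k}$$
of them, because the definition of $d_b(k)$ gives $\sqrt{4d}=t$ for $b=1$ and $(2kd)^{b/(b+1)}=t$ for $b\ge2$.

Next, take the pieces of the clauses in $R_2\cup R_3$. Delete their literals on light variables, and then apply Lemma 4.7 with $M=4N$. We call the resulting sets *stubs*. A stub has at least $0.75k-b$ literals, and every literal lies in at most
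$$(4kN)^{b/(b+1)}\le4k\,2^{21k/20}$$
stubs.

Let $H$ consist of

- the shortened clauses of $R_1$,
- for each clause of $R_3$, the union of its two stubs, and
- for each close pair, the union of the stubs of its two clauses.

We omit unions that contain complementary literals, since every assignment to the heavy variables satisfies them. It suffices to show that $H$ is satisfiable.

Each union has at least $1.5k-3b$ and at most $2k$ literals, and each stub takes part in at most $k\Delta^2$ unions. Hence every variable $x$ of $H$ has
$$
\begin{aligned}
\operatorname{load}(x)&\le 2t\cdot2^{-(k-b-1)}+8k\,2^{21k/20}\cdot k\Delta^2\cdot2^{-1.5k+3b}\\
&=\frac1{16k}+2^{3b+3}k^2\,2^{-19k/60}\ \le\ \frac1{8k}.
\end{aligned}
$$
By Lemma 4.6, $H$ is satisfiable. ∎

*Proof of Theorem 1.4(1).* We satisfy $R$ in three rounds. First, assign the heavy variables as in Lemma 4.8. This satisfies $R_1$ and $R_3$.

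Second, for each clause $D\in R_2$ that is not yet satisfied, set $x_D$ so as to satisfy it. No two of these clauses are close. Hence their variables $x_D$ are distinct, and every piece contains at most one of them.

Third, for each clause of $R_4$, choose a piece with at least $k/5$ light variables, and keep only its literals on unassigned variables. At least $k/5-1$ literals remain. The unassigned variables are light, so in the formula formed by these sets every load is at most
$$\Delta\,2^{1-k/5}=2^{1-2k/15}\le\frac1{8k}.$$
By Lemma 4.6, the unassigned variables can be set to satisfy $R_4$.

Thus $R$ is satisfiable, contrary to Lemma 4.4. So (2) is false for all $k\ge k_0$, where $k_0$ depends only on $b$. Choose $c_b\ge\max(\gamma+3,k_0)$ large enough to also cover Section 2. For $k<k_0$ the claimed lower bound is then $1$, and the proof is complete. ∎

## 5. Open Problems

We have located the collapse of $m(k,d)$ between $d=4^{k-8}/k^2$ and $d=4k^24^k$. Up to constant factors, this is the window that Theorem 1.1 gives for the size of a smallest unsatisfiable linear $k$-CNF formula. Does the collapse happen within a constant factor of that size? Does $m(k,d)$ take intermediate values on the way, such as a tower of height about $k/2$?

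Our proof of Corollary 1.3 repeatedly passes to minimal unsatisfiable subformulas, so it gives no efficient algorithm. Can a satisfying assignment be found in time polynomial in the size of $F$, with $k$ part of the input?

Finally, Seymour [16] showed that a minimal non-2-colorable hypergraph without isolated vertices has at least as many edges as vertices. Suppose such a hypergraph is linear and $k$-uniform, and its edges outnumber its vertices by at most $(4-\varepsilon)^k$. Must it have tower size? Our argument does not transfer directly. Lemma 4.2 has no counterpart for hypergraphs, as the Fano plane shows.
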